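# Downlink MIMO Channel Estimation from Signs: Pilot Phase Steering Attains the Vector Quantization Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited feedback in frequency division duplex (FDD) MIMO systems trades computation at the user equipment (UE) against feedback bits. In the lighter of two schemes of Shrestha, Shao, Hong, Ma and Fu, the UE projects each received pilot onto a random vector and quantizes the result. We ask what the base station (BS) gains by reacting to each bit before sending the next pilot, while the UE stays unchanged and reports only signs. It suffices to rotate the phase of each pilot. For every $B$-bit codebook and every $\gamma\in(0,1]$, about $(1+\gamma)B$ signs attain the accuracy of the codebook, down to the noise level and up to a factor depending only on $\gamma$. For $M\times N$ channels with $K$ paths and low noise, accuracy $\epsilon$ costs $K\log_2(MN)+(4K-1)\log_2(1/\epsilon)$ bits plus lower-order terms. A UE with perfect channel knowledge and unlimited computation can improve neither coefficient. We also treat stronger noise, show that interaction is necessary, and give a polynomial-time variant with exponentially decaying error.

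## I. Introduction

In an FDD system, the BS learns the downlink channel from bits returned by the UE. The benchmark for the number of bits is vector quantization (VQ), in which the UE estimates the channel, searches a codebook and returns an index [2], [3]. This puts the heaviest computation on the weaker device.

Shrestha et al. [1] move the computation to the BS. In their Scheme 1, the UE estimates the channel and then compresses, dithers and quantizes it. In their Scheme 2, it applies these operations directly to each received pilot. They bound the mean squared error of maximum likelihood recovery by a quantity of order $T^{-1/2}$, where $T$ is the number of measurements. They present Scheme 2 as the option that saves computation at the price of more feedback.

Scheme 2 has a feature that is not used in [1]. Each feedback value is ready before the next pilot is sent, and the BS knows which projection the UE will apply next. This suggests a question: *if the UE is left as it is, with a one-bit quantizer, how close to VQ can the BS get by adapting its pilots?* We show that it closes the gap to leading order.

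**Contributions.**

- **The VQ rate from signs.** By choosing one phase per pilot, the BS can emulate any codebook with almost the same number of bits (Theorem 2). The guarantee does not depend on the array sizes or on the structure of the codebook. A simpler procedure covers noise as strong as the signal (Theorem 1).
- **Sharp feedback cost of multipath channels.** For the double directional model, we determine the coefficients of both $\log_2(MN)$ and $\log_2(1/\epsilon)$ (Corollary 1 and Theorem 3). The cost becomes polynomial in $1/\epsilon$ if the BS reacts only a bounded number of times, or learns each projection only after sending the pilot.
- **A polynomial-time algorithm.** A codebook-free variant needs no path separation and no bound on the path gains. It costs logarithmic factors in the number of bits (Theorem 4).

**Notation.** We write $\langle X,Y\rangle=\Re\,\mathrm{tr}(X^{\rm H}Y)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The unit Frobenius sphere of $\mathbb C^{M\times N}$ is $\mathbb S$, and $d(X,Y)=\min\{\|X-Y\|,\|X+Y\|\}$. The imaginary unit is $j$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The failure probability is $\eta\in(0,1)$.

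## II. Signal Model and Background

### A. Signal Model

The BS has $N$ antennas, the UE has $M$, and the channel $H$ is fixed during training. Let $s_t\sim\mathcal{CN}(0,I_N)$ be the pilots and $a_t\sim\mathcal{CN}(0,I_M)$ the UE's projection vectors. They are independent and known to the BS, for example through a shared seed. The BS sends $e^{j\alpha_t}s_t$, where $\alpha_t$ may depend on $a_t$, $s_t$ and the past. Put
$$z_t(X)=a_t^{\rm H}Xs_t,\qquad x_t(X)=\Re\big(e^{j\alpha_t}z_t(X)\big).$$
The UE returns
$$r_t=\operatorname{sign}\big(x_t(H)+v_t\big),\tag{1}$$
with $\operatorname{sign}(0)=1$. For $\alpha_t=0$, this is Scheme 2 of [1] with a one-bit quantizer, up to scaling.

As is usual in limited feedback, we estimate the channel direction, so we normalize $H\in\mathbb S$. The dither $v_t$ is a fresh centered Gaussian variable. Its standard deviation may depend on $a_t$ and is at most a known $\sigma\in[0,1]$.

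Receiver noise $\mathcal{CN}(0,\sigma_n^2I)$ adds $\sigma_n^2\|a_t\|^2/2$ to the variance of $v_t$. It is therefore covered by adding $C\sigma_n^2(M+\log(T/\eta))$ to $\sigma^2$, at an extra failure probability $\eta$.

For uniform linear arrays with half-wavelength spacing, a path contributes a multiple of the unit-norm matrix
$$A(\omega,\nu)=(MN)^{-1/2}\big[e^{j(m\omega+n\nu)}\big]_{0\le m<M,\;0\le n<N}.$$
Here $\omega,\nu\in[-\pi,\pi]$ encode the angles of arrival and departure. The normalized double directional model with gain bound $\kappa\ge2$ is
$$\mathcal H_{K,\kappa}=\Big\{H\in\mathbb S:\ H=\sum_{k=1}^K\beta_kA(\omega_k,\nu_k),\ |\beta_k|\le\kappa\Big\}.$$
As in [1], guarantees hold with high probability for each fixed channel.

### B. Adaptive One-Bit Acquisition: Prior Art

Nonadaptive sign measurements cannot give error below the order of $1/T$ [4], [5]. Baraniuk et al. [6] overcome this by adapting the quantizer thresholds. They recover all $s$-sparse vectors in $\mathbb R^n$ from $O(s\log(n/s)\log(1/\epsilon))$ bits. Adaptive thresholds have also been used for channel estimation [7]. In our setting, the UE would have to compute such thresholds or receive them from the BS.

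Predetermined phase shifts of pilots are studied in [8], and transmit-side cutting-plane methods with one-bit feedback in [9]. For a single path, adaptive beams attain the bisection rate under an ideal beam model [10].

Our balancing rule descends from Horstein's scheme [11], posterior matching [12] and generalized binary search [13]. The closest work on general signal classes is that of Liu, Paes Leme and Schneider [14]. They halve a net of hypotheses by placing a threshold near the median of its projections, and obtain regret bounds up to constant factors. A count of $O(B)$ bits, as in Theorem 1, is in the spirit of their method. To our knowledge, the constant one for arbitrary codebooks has not been obtained for random projections, even with adjustable thresholds.

The weight-conserving update below is the device used in defensive forecasting [15]. Reduction to a short list is a classical step in feedback coding [16].

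## III. Proposed Approach

### A. Balanced Pilots

*1) Operations at UE.* The UE evaluates (1), at a cost of $O(M)$ operations per pilot. It knows neither the codebook nor the phases.

*2) Operations at BS.* Fix a finite codebook $\mathcal C\subset\mathbb S$, a margin $\tau>0$ and a step $\lambda\in(0,1)$. Let
$$\psi(x)=\max\{-1,\min\{1,x/\tau\}\}.$$
The BS starts from weights $w_1(X)=1/|\mathcal C|$. At time $t$, it takes $\alpha_t$ to be the smallest zero in $[0,\pi]$ of
$$F_t(\alpha)=\sum_{X\in\mathcal C}w_t(X)\,\psi\big(\Re(e^{j\alpha}z_t(X))\big).$$
A zero exists because $F_t$ is continuous and $F_t(\pi)=-F_t(0)$. We call the resulting pilot *balanced*. After receiving $r_t$, the BS sets
$$w_{t+1}(X)=w_t(X)\big(1+\lambda r_t\psi(x_t(X))\big).$$
The weights still sum to one, whichever bit arrives. Hence, for all $n$ and all $X\in\mathcal C$,
$$\prod_{t=1}^n\big(1+\lambda r_t\psi(x_t(X))\big)\le|\mathcal C|.\tag{2}$$

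When $\lambda$ is near one, a codeword close to $H$ nearly doubles its weight whenever it lies clearly away from the decision boundary $x_t=0$. By (2), this cannot continue for much more than $\log_2|\mathcal C|$ steps. The boundary must therefore begin to pass near $H$, and both procedures below use its position to locate $H$. They take as input a bound $\delta>0$ on the distance from $H$ to $\mathcal C$.

The boundary does not distinguish $X$ from $-X$. For this we use a *sign test*. The BS sends pilots with $e^{j\alpha_t}z_t(X)=|z_t(X)|$, and returns $X$ if the bits have a nonnegative sum and $-X$ otherwise.

### B. Procedure 1: Selection

Set $\lambda=1/4$ and $\tau=\sigma+400\delta$. Send $T_0=\lfloor T/2\rfloor$ balanced pilots and choose a codeword minimizing
$$S(X)=\sum_{t=1}^{T_0}\psi(x_t(X))^2.$$
Use the remaining pilots for a sign test on this codeword, and call the result $\widehat H$.

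### C. Procedure 2: Shortlisting and Selection

Let $B=\log_2|\mathcal C|$ and $\gamma\in(0,1]$. With $C_0$ a large absolute constant, set
$$\ell=\log_2\frac8\gamma,\qquad q=\frac{\gamma}{24\ell},\qquad\lambda=1-\frac\gamma4,$$
$$\tau=(\delta+\sigma)\log\frac5q,\qquad\rho=\frac{C_0\tau}{q^2}\log^2\frac1q.$$

1. Send $T_1=\lfloor(1+\gamma)(B+\ell\log(2/\eta))\rfloor+1$ balanced pilots.
2. For each $t\le T_1$, let $p_t(X)$ be the probability that $|x_t(X)|\le\tau$ given $w_t$, taken over a fresh pair $(a_t,s_t)$. Choose a set $\mathcal D_t$ of codewords with $\{p_t\ge2q\}\subseteq\mathcal D_t\subseteq\{p_t\ge q\}$.
3. Let $\mathcal N_t$ be a maximal subset of $\mathcal D_t$ whose members are at pairwise $d$-distance greater than $\rho$.
4. Run Procedure 1 on the shortlist $\bigcup_t(\mathcal N_t\cup-\mathcal N_t)$, with $\delta+\rho$ in place of $\delta$. Use the number of pilots that Theorem 1 below requires for failure probability $\eta/2$. If the shortlist is empty, output any codeword.

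**Remark 1.** Finding a balanced phase takes one pass over the codebook and a sort, since $F_t$ is piecewise sinusoidal. The probabilities $p_t$ depend only on the weights. The BS can estimate them by simulation, without pilots, and the gap between $q$ and $2q$ allows for the estimation error. The codebook search of VQ has thus moved to the BS, where it remains exponential in $B$. Section V avoids it.

## IV. Recoverability Analysis

### A. Preliminaries

**Fact 1.** For $V\in\mathbb S$, the variable $z=z_t(V)$ satisfies $\mathbb E|z|^2=1$ and $\mathbb E|z|^4\le4$. For $y>0$ and $0<u\le1$,
$$\Pr(|z|>y)\le4e^{-y},\qquad\Pr(|z|\le u)\le Cu^2\log(e/u).$$

Since the phase is chosen after $a_t$ and $s_t$ are seen, we need a separation property that holds for all phases at once. Define
$$\Delta_t(X,Y)=\min_\alpha\max\big\{|\Re(e^{j\alpha}z_t(X))|,\ |\Re(e^{j\alpha}z_t(Y))|\big\}.$$

**Lemma 1.** For $X,Y\in\mathbb S$ with $d(X,Y)>0$, and $0<u\le1$,
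$$\Pr\big(\Delta_t(X,Y)\le u\,d(X,Y)\big)\le Cu\log^2(e/u).$$
In particular, there is an absolute $c_0>0$ such that $\Delta_t(X,Y)\ge c_0d(X,Y)$ with probability at least $1/2$.

**Lemma 2.** There is an absolute $c_1\in(0,1]$ with the following property. If $X\in\mathbb S$ and $d(X,H)\le c_1$, a sign test with at least $C\log(e/\eta)$ pilots returns the one of $\pm X$ nearer to $H$, with probability at least $1-\eta$.

These statements are proved in Appendix A.

### B. Recoverability Analysis of Procedure 1

**Theorem 1.** Suppose that $H\in\mathbb S$ is within $\delta$ of $\mathcal C$ and that $T\ge C\log(e|\mathcal C|/\eta)$. With probability at least $1-\eta$, Procedure 1 satisfies
$$\|\widehat H-H\|^2\le C\Big(\delta(\delta+\sigma)+\frac{\sigma^2\log(e|\mathcal C|/\eta)}{T}\Big).$$

The proof is in Appendix B. For $\mathcal H_{K,\kappa}$, use the codebook of Appendix C with $\delta=c\epsilon^2$. It gives error $\epsilon$ from
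$$O\Big((1+\sigma^2/\epsilon^2)\big(K\log(MNK\kappa/\epsilon)+\log(1/\eta)\big)\Big)$$
bits.

### C. Recoverability Analysis of Procedure 2

Our main result replaces the unspecified constant in the bit count by one.

**Theorem 2.** Let $\mathcal C\subset\mathbb S$ be any codebook with $2^B$ elements, and suppose that $H\in\mathbb S$ is within $\delta$ of $\mathcal C$. For every $\gamma\in(0,1]$, Procedure 2 uses
$$T\le(1+\gamma)B+C\log(B+2)+C\log(e/\gamma)\log(e/\eta)$$
pilots, with one feedback bit each. With probability at least $1-\eta$,
$$\|\widehat H-H\|\le C\gamma^{-2}\log^5(e/\gamma)\,(\delta+\sigma).$$

For the multipath model, let $M,N\ge2$ and $0<\epsilon\le1$, and write
$$B^\star=K\log_2(MN)+(4K-1)\log_2(1/\epsilon),\qquad\Lambda=\log_2(MN/\epsilon).$$

**Corollary 1.** If $\sigma\le c\epsilon/\Lambda^3$, phase steering recovers each $H\in\mathcal H_{K,\kappa}$ to error $\epsilon$, with probability at least $1-\eta$, from
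$$T\le B^\star+C\big(K+\log(1/\eta)\big)\log(K\kappa\Lambda)$$
bits.

Both proofs are in Appendix C. The paths need not be separated.

### D. Lower Bounds

**Theorem 3.** Let $M,N\ge2$, $K\le MN$ and $\epsilon\le c$, and let the dither have constant variance $\sigma^2\ge0$. Suppose that a scheme recovers each $H\in\mathcal H_{K,\kappa}$ to error $\epsilon$, with probability at least $2/3$, from $T$ bits.

(a) If $MN\ge CK^3$ and $\epsilon\le1/(7\sqrt K)$, then
$$T\ge B^\star-CK\log(2K),$$
even if the UE knows $H$ and encodes it arbitrarily.

(b) Suppose that the bits are dithered signs of arbitrary real-linear functionals, sent in $L$ batches of fixed sizes. If the functionals of each batch depend only on bits of earlier batches, then
$$T\ge2KL\Big(\tfrac14\,\epsilon^{-(1-\frac1{2K})/L}-1\Big).$$

(c) Suppose that the BS may choose arbitrary pilots in (1), but learns $a_t$ only after sending pilot $t$. Then $T\ge2/(9\epsilon)$.

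(d) Every phase-steering scheme has $T\ge cK\sigma^2/\epsilon^2$.

The proof is in Appendix D.

**Remark 2.** Under their hypotheses and for fixed $\eta$, the bounds of Corollary 1 and Theorem 3(a) have ratio tending to one whenever $\log(K\kappa)=o(\Lambda)$. This includes growing arrays at fixed accuracy and growing accuracy with fixed arrays. In these regimes, computation at the UE saves no feedback to leading order.

**Remark 3.** Part (b) with $L=1$ covers the one-bit versions of both schemes of [1]. It does not concern quantizers whose resolution grows with $1/\epsilon$. It also shows that $O(K\log(1/\epsilon))$ signs require $\Omega(\log(1/\epsilon))$ rounds. Part (c) shows that advance knowledge of the UE's projections is essential. Part (d) shows that the noise condition of Corollary 1 is necessary up to logarithmic factors.

## V. Polynomial-Time Channel Estimation Algorithm

We now replace the codebook by a single iterate, and rotate each pilot so that the boundary passes through that iterate. We use mirror ascent with restarts, as in active learning of sparse halfspaces [17]. The path structure enters through Hankel matrices [18], [19] on dyadic windows, a localization also used in [20]. Put $g=\log(8MN)$.

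**Lemma 3.** There is an explicit complex-linear isometry $\mathcal L$ from $\mathbb C^{M\times N}$ into matrices with at most $4MN$ rows and columns such that
$$\operatorname{rank}\mathcal L(A(\omega,\nu))\le Cg^2,\qquad\mathbb E\|\mathcal L(a_ts_t^{\rm H})\|_2^2\le Cg^2.$$

Let $k=O(Kg^2)$ be the resulting rank bound for $K$ paths. Let $\Phi$ be half the squared Schatten $g$-norm, and let $\mathcal L^*$ be the adjoint of $\mathcal L$. Start with $X^{(0)}=0$ and put $J=\lceil\log_2(1/\epsilon)\rceil$. For $i=0,\dots,J-1$, perform the following stage, with $\epsilon_i=2^{-i}$.

1. Let $Z_0$ be a best rank-$k$ approximation of $\mathcal LX^{(i)}$. Set $n=\lceil CKg^5(1+\sigma^2/\epsilon_i^2)\rceil$ and $\xi=\epsilon_i\sqrt{k/(g^3n)}$.
2. Starting from $\Theta_1=0$, do the following for $t=1,\dots,n$. Set $Z_t=Z_0+\nabla\Phi(\Theta_t)$. Let $Y_t$ be $\mathcal L^*Z_t$ normalized, or any unit matrix if $\mathcal L^*Z_t=0$. Choose $\alpha_t$ with $x_t(Y_t)=0$, and set
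$$\Theta_{t+1}=\Theta_t+\xi r_tG_t,\qquad G_t=e^{-j\alpha_t}\mathcal L(a_ts_t^{\rm H}).$$
Keep one $Y_t$, with $t$ uniformly random, as a candidate.
3. Repeat step 2 to obtain $\lceil C\log(eJ/\eta)\rceil$ candidates. Pick one that is within $d$-distance $c_1\epsilon_i/3$ of more than half of them, or any one if none is.
4. Apply a sign test with $\lceil C\log(eJ/\eta)\rceil$ pilots to obtain $X^{(i+1)}$.

**Theorem 4.** Let $H\in\mathbb S$ be any $K$-path channel, with arbitrary gains and angles, and let $\epsilon\le1/2$. With probability at least $1-\eta$, we have $\|X^{(J)}-H\|\le\epsilon$. The algorithm uses
$$T\le CK\log^5(8MN)\Big(\log\frac1\epsilon+\frac{\sigma^2}{\epsilon^2}\Big)\log\frac{eJ}{\eta}$$
bits. Each update requires one singular value decomposition of size at most $4MN$.

Lemma 3 and Theorem 4 are proved in Appendix E.

## VI. Conclusion

A UE that returns the sign of one random projection per pilot can be as economical in feedback, to leading order, as an optimal vector quantizer. The BS needs only to adjust the pilot phases. This requires a feedback round trip for each pilot and a channel that stays coherent throughout training.

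Three questions remain. The sharp rate is proved only with a codebook search, and we do not know whether it is attainable in polynomial time. We have not determined the best dependence on $\gamma$ in Theorem 2. Finally, one phase balances one UE, and it is open whether a common pilot can serve several UEs at the same rate.

## Appendix A: Proofs of Fact 1 and Lemmas 1 and 2

We first record two elementary bounds. The function $y\mapsto\Pr(|\mathcal N(0,1)|\le y)$ is concave on $[0,\infty)$ and exceeds $2/3$ at $y=1$. Let $\mu_t$ be the mean of $r_t$ over $v_t$ alone. Whenever $x_t(H)\ne0$, it follows that $\mu_t$ has the sign of $x_t(H)$ and
$$|\mu_t|\ge\tfrac23\min\{1,|x_t(H)|/\sigma\}.\tag{3}$$
The minimum is read as one if $\sigma=0$.

Next, let $U_t\in[0,1]$ be adapted, with conditional means $m_t$. Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\sum_t(U_t-2m_t)$ is a supermartingale. Therefore
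$$\Pr\Big(\sum_tU_t>2\sum_tm_t+y\Big)\le e^{-y}.\tag{4}$$

*Proof of Fact 1.* The variable $|z|^2$ has the law of $E_0W$, where $W=\sum_i\lambda_iE_i$. Here $E_0,E_1,\dots$ are independent standard exponentials, and the $\lambda_i$ are the squared singular values of $V$, which sum to one. By convexity, $\mathbb E|z|^{2k}\le(k!)^2$, with equality for $k=1$. Hence
$$\mathbb E\cosh|z|\le\sum_{k\ge0}\binom{2k}{k}^{-1}\le2,$$
which gives the upper tail. Also,
$$\Pr(W\le y)\le e\,\mathbb Ee^{-W/y}=e\prod_i(1+\lambda_i/y)^{-1}\le ey.$$
Thus $\Pr(|z|\le u)\le\mathbb E\min\{1,eu^2/E_0\}\le Cu^2\log(e/u)$. ∎

*Proof of Lemma 1.* We may assume $u\le1/6$. After changing the sign of $Y$ if necessary, write $Y=X\cos\theta+Z\sin\theta$, with $0<\theta\le\pi/2$, $Z\in\mathbb S$ and $\langle X,Z\rangle=0$. Then $d(X,Y)\le\sqrt2\sin\theta$. On the event in question, some $\alpha$ satisfies
$$|\Re(e^{j\alpha}z_t(X))|\le\sqrt2u,\qquad|\Re(e^{j\alpha}z_t(Z))|\le2\sqrt2u.$$
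The unit circle in the real span of $X$ and $Z$ contains a point $V$ with $\Im(e^{j\alpha}z_t(V))=0$. For this point, $|z_t(V)|\le\sqrt{10}\,u$.

Let $y=\log(e/u)$. By Fact 1, both $|z_t(X)|$ and $|z_t(Z)|$ are at most $y$, except with probability $3u$. In that case $z_t$ is $\sqrt2y$-Lipschitz on the circle. Fix a $(u/y)$-net of the circle with at most $Cy/u$ points. One of its points must then have $|z_t|\le6u$. By Fact 1 and a union bound, this has probability at most $C(y/u)u^2y=Cuy^2$. ∎

*Proof of Lemma 2.* Suppose $\|X-H\|\le c_1$; the other case is symmetric. In the test,
$$x_t(H)\ge|z_t(X)|-|z_t(H-X)|.$$
The Paley–Zygmund inequality gives $\Pr(|z_t(X)|\ge1/2)\ge9/64$. For small $c_1$, Chebyshev's inequality and Fact 1 therefore give
$$\Pr(x_t(H)\ge\tfrac14)\ge\tfrac9{64}-16c_1^2\ge\tfrac18,$$
$$\Pr(x_t(H)\le0)\le\Pr(|z_t(X)|\le\sqrt{c_1})+c_1\le\tfrac1{100}.$$
By (3) and $\sigma\le1$, we get $\mathbb Er_t\ge1/48-1/100>1/100$. Hoeffding's inequality completes the proof. ∎

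## Appendix B: Proof of Theorem 1

Fix $X_0\in\mathcal C$ with $\|X_0-H\|\le\delta$. Write
$$\psi_t=\psi(x_t(X_0)),\qquad\psi_t'=\psi(x_t(H)),\qquad b_t=\min\{2,|z_t(H-X_0)|/\tau\}.$$
Then $|\psi_t-\psi_t'|\le b_t$. Since $\tau\ge\sigma$, (3) gives
$$\mu_t\psi_t\ge\tfrac23(\psi_t')^2-b_t\ge\tfrac23\psi_t^2-3b_t.$$
Averaging over $v_t$, with $\lambda=1/4$, we obtain
$$\mathbb E_{v_t}\frac1{1+\lambda r_t\psi_t}=\frac{1-\lambda\mu_t\psi_t}{1-\lambda^2\psi_t^2}\le\exp\Big(-\lambda\mu_t\psi_t+\tfrac43\lambda^2\psi_t^2\Big)\le\exp\Big(b_t-\frac{\psi_t^2}{12}\Big).$$
Hence $\prod_t e^{\psi_t^2/12-b_t}/(1+\lambda r_t\psi_t)$ is a nonnegative supermartingale. Put $h=\log(4|\mathcal C|/\eta)$. Markov's inequality and (2) show that, except with probability $\eta/4$,
$$S(X_0)/12\le\sum_tb_t+h.$$
We have $\mathbb Eb_t\le\delta/\tau$. Applying (4) to $b_t/2$ gives $\sum_tb_t\le2T_0\delta/\tau+2h$, except with probability $\eta/4$. Together,
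$$S(X_0)\le24T_0\delta/\tau+36h.\tag{5}$$

For a fixed $X\in\mathcal C$, the events $\{\Delta_t(X,X_0)\ge c_0d(X,X_0)\}$ do not involve the phases. They are independent, and each has probability at least $1/2$. We may assume $T_0\ge600h$. By Hoeffding's inequality, at least $T_0/4$ of them occur for every $X$, except with probability $|\mathcal C|e^{-T_0/8}\le\eta/4$. The minimizer $\widehat X$ of $S$ then satisfies
$$\frac{T_0}4\min\Big\{1,\frac{c_0^2d(\widehat X,X_0)^2}{\tau^2}\Big\}\le S(\widehat X)+S(X_0)\le2S(X_0).$$
By (5), the minimum on the left is at most $192\delta/\tau+288h/T_0$, which is less than one. Therefore
$$d(\widehat X,H)^2\le C\big(\delta^2+\delta\tau+\tau^2h/T_0\big)\le C\big(\delta(\delta+\sigma)+\sigma^2h/T\big).$$

If $d(\widehat X,H)\le c_1$, the sign test gives $\|\widehat H-H\|=d(\widehat X,H)$, except with probability $\eta/4$. Otherwise, $\|\widehat H-H\|\le2\le(2/c_1)d(\widehat X,H)$ for either sign. ∎

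## Appendix C: Proofs of Theorem 2 and Corollary 1

*The shortlist is short.* Condition on $w_t$, and let $W$ count the $X\in\mathcal N_t$ with $|x_t(X)|\le\tau$ for a fresh pair $(a_t,s_t)$. Then $\mathbb EW\ge q|\mathcal N_t|$. If two distinct members $X,Y$ are both counted, then
$$\Delta_t(X,Y)\le\tau\le(\tau/\rho)\,d(X,Y).$$
By Lemma 1, this has probability at most $q^2/2$ when $C_0$ is large. Thus
$$(\mathbb EW)^2\le\mathbb EW^2\le\mathbb EW+\tfrac12q^2|\mathcal N_t|^2\le\mathbb EW+\tfrac12(\mathbb EW)^2.$$
It follows that $\mathbb EW\le2$ and $|\mathcal N_t|\le2/q$. The shortlist has at most $4T_1/q$ members.

*The shortlist contains a point near $H$.* Fix $X_0\in\mathcal C$ within $\delta$ of $H$. Call step $t$ good if
$$|x_t(X_0)|>\tau\quad\text{and}\quad|z_t(H-X_0)|+|v_t|\le\tau,$$
and bad otherwise. By Fact 1 and the Gaussian tail bound, the second condition fails with conditional probability at most $4q/5+q/5=q$.

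At a good step, $r_t\psi(x_t(X_0))=1$. The binary logarithm of the corresponding factor in (2) is then $\log_2(2-\gamma/4)\ge1-\gamma/4$. At any step it is at least $\log_2(\gamma/4)=1-\ell$. If $n_{\rm bad}$ steps are bad, (2) therefore gives
$$B\ge(1-\gamma/4)T_1-\ell\,n_{\rm bad}.\tag{6}$$
By (4), with probability at least $1-\eta/2$,
$$n_{\rm bad}\le2\sum_{t\le T_1}\big(p_t(X_0)+q\big)+\log(2/\eta).$$
Suppose that this holds and that $p_t(X_0)<2q$ for all $t$. Since $6q\ell=\gamma/4$, (6) becomes
$$B+\ell\log(2/\eta)\ge(1-\gamma/2)T_1.$$
This contradicts the choice of $T_1$, because $(1-\gamma/2)(1+\gamma)\ge1$. So $X_0\in\mathcal D_t$ for some $t$. By maximality of $\mathcal N_t$, the shortlist contains a point within $\rho$ of $X_0$, and hence within $\delta+\rho$ of $H$.

*Selection.* Condition on the shortlist and apply Theorem 1 with failure probability $\eta/2$. The number of further pilots is at most
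$$C\log\frac{8eT_1}{q\eta}\le C\log(B+2)+C\ell\log(e/\eta).$$
The error is at most $C(\rho+\delta+\sigma)\le C\gamma^{-2}\ell^5(\delta+\sigma)$. This proves Theorem 2. ∎

*Proof of Corollary 1.* We construct a codebook for any $\delta\le1$. Given $H\in\mathcal H_{K,\kappa}$, put the path of largest gain first and let $G=H/|\beta_1|$. Then $\|G\|\ge1/\kappa$. The first coefficient of $G$ lies on the unit circle and the others lie in the unit disk.

Let $\zeta=\delta/(6K\kappa)$. Round the coefficients to $\zeta$-nets of the circle and the disk, each $\omega_k$ to within $\zeta/M$, and each $\nu_k$ to within $\zeta/N$. The resulting matrix $G'$ satisfies $\|G-G'\|\le3K\zeta$. In particular $G'\ne0$, and
$$\big\|H-G'/\|G'\|\big\|\le2\|G-G'\|/\|G\|\le\delta.$$
There are at most $(MN)^K(C/\zeta)^{4K-1}$ such matrices. Their normalizations form a codebook with
$$B\le K\log_2(MN)+(4K-1)\log_2(CK\kappa/\delta).$$

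Apply Theorem 2 with $\gamma=1/\Lambda$ and $\delta=c\epsilon/\Lambda^3$. The error is at most $C\Lambda^3(\delta+\sigma)\le\epsilon$. We have $B\le B^\star+CK\log(K\kappa\Lambda)$ and $\gamma B^\star\le4K$, which give the stated count. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* Let $D=\lceil C_1K\rceil$, with $C_1$ large. Consider the frequency pairs
$$(2\pi Di/M,\ 2\pi Di'/N),\qquad0\le i<\max\{1,\lfloor M/D\rfloor\},\quad0\le i'<\max\{1,\lfloor N/D\rfloor\}.$$
There are at least $MN/(4D^2)\ge K$ of them, and their path matrices are orthonormal. For a set $P$ of $K$ such pairs and $u\in\mathbb R^{4K}$, define
$$G_P(u)=\sum_{k=1}^K(1+u_{k1}+ju_{k2})\,A(\omega_k+u_{k3}/M,\ \nu_k+u_{k4}/N).$$

At $u=0$, the four partial derivatives for path $k$ are its path matrix multiplied entrywise by $1$, $j$, $jm/M$ and $jn/N$. For uniform indices, $m/M$ and $n/N$ are independent with variances at least $1/16$. The real Gram matrix of these four derivatives is therefore at least $cI$.

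Two distinct pairs differ, modulo $2\pi$, by at least $2\pi D/M$ in $\omega$ or at least $2\pi D/N$ in $\nu$. Summation by parts in that coordinate bounds each inner product between their derivatives by $C/D$. For large $C_1$, the Jacobian at zero thus has smallest singular value at least an absolute $c_2>0$.

On the cube $\|u\|_\infty\le c/K$, each column of the Jacobian differs from its value at zero by at most $C\|u\|_\infty$. If $c$ is small, then on this cube
$$\|G_P(u)-G_P(u')\|\ge\tfrac{c_2}2\|u-u'\|,\qquad\|G_P(u)-G_P(0)\|\le\tfrac15.$$
Also $\|G_P(0)\|=\sqrt K$, and $\|G_P(0)-G_{P'}(0)\|\ge\sqrt2$ for $P\ne P'$. Set $\zeta=7\sqrt K\epsilon\le1$. Taking a grid in each cube gives a $\zeta$-separated set $\mathcal U$ with
$$|\mathcal U|\ge\Big(\frac{MN}{4D^2K}\Big)^K\Big(\frac c{K\zeta}\Big)^{4K}.$$
The normalized members of $\mathcal U$ lie in $\mathcal H_{K,2}$.

Fix the randomness of the scheme so that it succeeds on the directions of at least half of $\mathcal U$. It then has at most $2^T$ outputs. If $\widehat H$ is within $\epsilon$ of the direction of $G\in\mathcal U$, then $G$ is within $2\sqrt K\epsilon$ of the segment $\{y\widehat H:|y-\sqrt K|\le1/5\}$. This neighborhood is covered by at most $2/\epsilon$ balls of radius $3\sqrt K\epsilon$, each containing at most one member of $\mathcal U$. Hence $2^{T+1}/\epsilon\ge|\mathcal U|/2$, which proves (a).

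*Part (b).* This is the cell-counting argument of [4], [5], applied to each batch. Draw $H$ uniformly from the unit sphere of the span of $K$ orthonormal path matrices. This is a sphere in $\mathbb R^{2K}$, contained in $\mathcal H_{K,\kappa}$. A ball of radius $\epsilon$ contains at most a fraction $\epsilon^{2K-1}$ of it, by monotonicity of surface area for nested convex bodies.

Fix all other randomness. Given the earlier bits, a batch of size $m$ consists of signs of $m$ affine functions on $\mathbb R^{2K}$. Its number of outcomes is at most
$$\sum_{i\le2K}\binom mi\le\big(e(1+m/(2K))\big)^{2K}.$$
Multiplying over batches and using the arithmetic–geometric mean inequality gives
$$\tfrac23\le\big(e(1+T/(2KL))\big)^{2KL}\epsilon^{2K-1}.$$
Rearranging proves (b).

*Part (c).* Take single-path channels $uw^{\rm H}$ and $u'w^{\rm H}$, with unit steering vectors and $\|u-u'\|=3\epsilon$. The real angle $\theta$ between $u$ and $u'$ is at most $3\pi\epsilon/2$. Run the scheme on both channels with the same randomness. Until the bits first differ, the pilots agree.

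Given the past and the pilot, the two quantizer inputs are centered and jointly Gaussian. Either both vanish, or they have equal variances and correlation at least $\cos\theta$. Their signs thus differ with probability at most $\theta/\pi\le3\epsilon/2$. Both runs succeed with probability at least $1/3$, and this requires different bit sequences. Hence $3\epsilon T/2\ge1/3$.

*Part (d).* By a volume argument in a tangent space, the sphere of part (b) contains $16^{2K-1}$ points with pairwise distances between $3\epsilon$ and $C\epsilon$. For any two of them and any phase,
$$|x_t(H)-x_t(H')|\le|z_t(H-H')|.$$
The chain rule and data processing bound the Kullback–Leibler divergence between their observation laws by $T\|H-H'\|^2/(2\sigma^2)\le CT\epsilon^2/\sigma^2$. Fano's inequality gives (d). ∎

## Appendix E: Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* Index $x\in\mathbb C^M$ from $1$. Let $b$ be the largest power of two with $2b\le M+1$. Define $L_M(x)$ to be block diagonal with the following blocks:

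- the $b\times(M+1-b)$ matrix $b^{-1/2}[x_{i+i'-1}]$;
- for $h=1,2,4,\dots,b/2$, the $h\times h$ matrices $(2h)^{-1/2}[x_{i+i'-1}]$ and $(2h)^{-1/2}[x_{M+2-i-i'}]$.

In $\|L_M(x)\|^2$, the first $h\times h$ block gives $|x_i|^2$ the weight $\min\{1,i/h\}-\min\{1,i/(2h)\}$. These weights sum over $h$ to $1-\min\{1,i/b\}$. The mirrored blocks contribute $1-\min\{1,(M+1-i)/b\}$. The large block contributes
$$\min\{1,i/b\}+\min\{1,(M+1-i)/b\}-1.$$
The total is one, so $L_M$ is an isometry. The matrix $L_M(x)$ has at most $2M$ rows and columns. It has $O(\log2M)$ blocks, each of rank one when $x$ is a steering vector.

A Hankel block built from $n$ entries is a submatrix of an $n\times n$ left-circulant matrix. The singular values of that matrix are the moduli of the discrete Fourier transform of the entries. For each block above, $n$ times the squared scale factor is at most $4$. Thus $\|L_M(a_t)\|_2^2$ is at most four times the maximum of $O(M)$ standard exponentials, and its mean is $O(\log2M)$.

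Define $\mathcal L(xy^\top)=L_M(x)\otimes L_N(y)$ and extend linearly. A tensor product of isometries is an isometry, and ranks and spectral norms multiply. The lemma follows from the independence of $a_t$ and $s_t$. ∎

*Proof of Theorem 4.* Suppose $\|X^{(i)}-H\|\le\epsilon_i$, as is true for $i=0$. The matrix $U=\mathcal LH-Z_0$ has rank at most $2k$ and Frobenius norm at most $2\epsilon_i$. Hence $\|U\|_*^2\le8k\epsilon_i^2$.

We use the smoothness inequality for Schatten norms [21], [22]. For $g\ge2$,
$$\Phi(\Theta+E)\le\Phi(\Theta)+\langle\nabla\Phi(\Theta),E\rangle+\tfrac{g-1}2\|E\|_{S_g}^2.$$
Our choice of $g$ gives $\|E\|_{S_g}\le e\|E\|_2$. Summing over one run of step 2,
$$\langle\Theta_{n+1},U\rangle-\tfrac12\|U\|_*^2\le\Phi(\Theta_{n+1})\le\xi\sum_tr_t\langle G_t,Z_t-Z_0\rangle+4g\xi^2\sum_t\|G_t\|_2^2.$$
Since $\mathcal L$ is an isometry, $\langle G_t,\mathcal LH\rangle=x_t(H)$. The choice of phase gives $\langle G_t,Z_t\rangle=x_t(\mathcal L^*Z_t)=0$. Taking expectations and using Lemma 3,
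$$\frac1n\sum_t\mathbb E[r_tx_t(H)]\le\frac{4k\epsilon_i^2}{\xi n}+Cg^3\xi\le C\epsilon_i\sqrt{Kg^5/n}.\tag{7}$$

Let $f(y)=y\min\{1,y/\sigma\}$, which is increasing. Because $x_t(Y_t)=0$, we have $|x_t(H)|\ge\Delta_t(H,Y_t)$. The matrix $Y_t$ depends only on the past, so (3) and Lemma 1 give
$$\mathbb E[r_tx_t(H)]\ge\tfrac13\,\mathbb Ef\big(c_0d(H,Y_t)\big).$$
By (7) and Markov's inequality, a candidate is farther than $c_1\epsilon_i/6$ from $H$ in $d$-distance with probability at most
$$C(1+\sigma/\epsilon_i)\sqrt{Kg^5/n}\le\tfrac14,$$
provided the constant in $n$ is large.

The candidates are independent given $X^{(i)}$. Except with probability $\eta/(2J)$, more than half of them are within $c_1\epsilon_i/6$ of $H$. A candidate as in step 3 then exists, and any such candidate is within $d$-distance $c_1\epsilon_i/2$ of $H$. Lemma 2 gives $\|X^{(i+1)}-H\|\le\epsilon_i/2$, except with a further probability $\eta/(2J)$.

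A union bound over the stages proves the error bound. The bit count follows from $\sum_{i<J}\epsilon_i^{-2}\le C\epsilon^{-2}$. ∎

## References

[1] R. Shrestha, M. Shao, M. Hong, W.-K. Ma, and X. Fu, "Downlink MIMO channel estimation from bits: Recoverability and algorithm," arXiv:2411.16043.

[2] D. J. Love, R. W. Heath, V. K. N. Lau, D. Gesbert, B. D. Rao, and M. Andrews, "An overview of limited feedback in wireless communication systems," *IEEE J. Sel. Areas Commun.*, 2008.

[3] N. Jindal, "MIMO broadcast channels with finite-rate feedback," *IEEE Trans. Inf. Theory*, 2006.

[4] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[5] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[6] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," arXiv:1407.8246.

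[7] F. Wang, J. Fang, H. Li, and S. Li, "Quantization design and channel estimation for massive MIMO systems with one-bit ADCs," arXiv:1704.04709.

[8] B. Fesl, M. Koller, and W. Utschick, "On the mean square error optimal estimator in one-bit quantized systems," arXiv:2212.04470.

[9] J. Xu and R. Zhang, "Energy beamforming with one-bit feedback," *IEEE Trans. Signal Process.*, 2014.

[10] S.-E. Chiu, N. Ronquillo, and T. Javidi, "Active learning and CSI acquisition for mmWave initial alignment," arXiv:1812.07722.

[11] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

[12] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, 2011.

[13] R. D. Nowak, "The geometry of generalized binary search," arXiv:0910.4397.

[14] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," arXiv:2003.01703.

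[15] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *Proc. AISTATS*, 2005.

[16] R. Ahlswede, "A constructive proof of the coding theorem for discrete memoryless channels with feedback," *Trans. Sixth Prague Conf. Information Theory*, 1973.

[17] C. Zhang, J. Shen, and P. Awasthi, "Efficient active learning of sparse halfspaces with arbitrary bounded noise," *Proc. NeurIPS*, 2020.

[18] Y. Hua, "Estimating two-dimensional frequencies by matrix enhancement and matrix pencil," *IEEE Trans. Signal Process.*, 1992.

[19] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," arXiv:1503.02893.

[20] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[21] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.

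[22] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization techniques for learning with matrices," *J. Mach. Learn. Res.*, 2012.
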